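# Bayesian Dissuasion of an Exploring Receiver over an Arbitrary Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender with commitment power knows which of two states governs a Bernoulli one-armed bandit, and uses disclosure to keep a receiver from pulling the arm. D'Antoni, Lehrer, Solan and Tabbach analyzed this game for two periods. We treat every finite horizon and the discounted infinite horizon, assuming inconclusive signals and a common discount factor. If messages cannot depend on play, one initial message is optimal. If they can depend on actions, an initial message and a disclosure deadline are optimal. Our main results concern a sender who observes only the signals. We give a necessary and sufficient condition for signals to be as useful as actions at every prior; it fails for all long horizons. For the infinite horizon we find an optimal strategy at every prior, in terms of the value function of the bandit. Without discounting, and at a fixed prior, the loss from observing only signals vanishes polynomially in the horizon, and we determine the exponent.

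**Keywords:** dynamic persuasion, one-armed bandit, imperfect monitoring, private learning, deterrence.

**JEL classification:** C73; D82; D83; K42.

## 1. Introduction

An offender who does not know how effective enforcement is can find out by offending. An agency that knows the answer can offer it to him as a substitute for this exploration. D'Antoni, Lehrer, Solan and Tabbach (2024), henceforth DLST, model the situation as a two-period persuasion game. The receiver gains from acting in state $G$ and loses in state $L$, and the sender wants him to act as rarely as possible. DLST compare three scenarios:

- *Unconditional*: the sender observes nothing.
- *Action-based*: she observes whether the receiver acts.
- *Signal-based*: she notices an action only when it produces a negative signal.

With two periods, the receiver has one opportunity to explore. With more, he can explore repeatedly, pause to wait for a message, and resume. Each unnoticed action makes him more optimistic than the sender thinks he is. This paper studies the game with an arbitrary horizon $T$ and a common discount factor. Throughout, the probabilities of a positive signal in the two states satisfy $0<\alpha_L<\alpha_G<1$.

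**Efficiency.** The receiver's payoff without information is a lower bound on the sender's cost. Theorem 1 gives the action-based cost for every horizon and prior, and says exactly when the bound is attained. For two periods, DLST find that signals serve the sender as well as actions when $\alpha_G\le 1/2$. Theorem 2 gives the necessary and sufficient condition for this to hold at all priors, for every $T\ge2$. Without discounting it reads
$$\Big(\frac{1-\alpha_L}{1-\alpha_G}\Big)^{T-1}\le 1+(T-1)\Big(1-\frac{\alpha_L}{\alpha_G}\Big).$$
The condition fails when $T$ is large, but the resulting loss is small. Theorem 4 considers a fixed prior without discounting. Relative to full disclosure, unconditional messages prevent a bounded expected number of actions, while conditional messages prevent a number of order $\ln T$. The two conditional scenarios differ by $T^{-\chi+o(1)}$, for an explicit $\chi>0$.

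**Timing.** In the unconditional scenario it is optimal to speak only at the outset. In the action-based scenario it is optimal to add a deadline, at which a receiver who has refrained learns the state. For the signal-based scenario with an infinite horizon, Theorem 3 gives an optimal strategy at every prior. At high priors, the sender follows an initial message by revealing $G$ at a constant hazard rate while the receiver's record stays clean. At intermediate priors, the constant-hazard phase is preceded by silence and possibly by a transitional phase.

**Clear messages.** In all three scenarios the sender needs only messages that prove the state is $G$. We establish this by a change of clock: a deviating receiver runs his own experiment in the periods in which he was meant to refrain.

**Our Contribution.** Proposition 2 and Theorem 1 extend the unconditional and action-based results of DLST to all horizons. Theorems 2–4 deal with the accumulation of private information, which two periods do not allow. One case is left without an explicit formula. For a finite horizon at which the condition of Theorem 2 fails, we express the signal-based cost as the value of a linear program of polynomial size. We also correct the strategy, though not the cost, stated in Theorem 2(a) of DLST.

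**Related Literature.** The model, the lower bound, and the notions of clear messages and compliance are due to DLST, who build on Kamenica and Gentzkow (2011).

Zhao, Mezzetti, Renou and Tomala (2020) study an infinite-horizon principal who rewards observed actions with information and punishes with silence. Theorem 1 uses the same logic. Their agent learns nothing from his actions and cannot hide them. Delayed information is also a reward in Ely and Szydlowski (2020), Orlov, Skrzypacz and Zryumov (2020), and Ball (2023). In Bizzotto, Rüdiger and Vigier (2021) the receiver has outside information, but does not control it.

Disclosure at a constant rate appears in stopping problems, for example in Saeedi, Shen and Shourideh (2024), where it results from unequal patience. Here the players are equally patient, and the rate is shaped by the beliefs of an undetected deviator. The divergence of beliefs after a hidden deviation is familiar from Bergemann and Hege (2005), where incentives are monetary.

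The benchmark facts in Section 3 are classical (Berry and Fristedt, 1985). The logarithmic growth of regret used in Theorem 4 goes back to Lai and Robbins (1985). We include short proofs of both.

**The structure of the paper.** Section 2 sets up the game and Section 3 treats the benchmark. Sections 4–6 analyze the three scenarios, and Section 7 summarizes. The proofs are in the appendix.

## 2. The Model

The state is $G$ with probability $q\in(0,1)$ and $L$ otherwise. Only the sender ("she") knows it. There are $T\in\{1,2,\dots\}\cup\{\infty\}$ periods. Both players discount by $\delta\in(0,1]$, with $\delta<1$ if $T=\infty$.

In each period the sender sends a message from a finite set containing $g$ and $\ell$. The receiver ("he") then acts (A) or refrains (R). Acting costs the sender 1, and gives the receiver an expected payoff of $1$ in $G$ and $-c<0$ in $L$. All he observes from acting is a signal, which is positive with probability $a=\alpha_G$ in $G$ and $b=\alpha_L$ in $L$, and negative otherwise. Signals are independent given the state, and $0<b<a<1$. Refraining gives both players zero and always produces a positive signal.

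Messages may depend on the state and on past messages. They may also depend on past actions in the action-based scenario, and on past signals in the signal-based scenario. The sender commits to a strategy, and the receiver best responds, breaking ties in her favor. Her least expected discounted cost in the three scenarios is denoted by $N^{\rm U}(q)$, $N^{\rm A}(q)$ and $N^{\rm S}(q)$.

We write
$$x=\frac q{1-q},\qquad \theta=\frac ba<1,\qquad r=\frac{1-b}{1-a}>1,\qquad D_n=\sum_{t=1}^n\delta^{t-1},\qquad D=D_T .$$
Thus $x$ is the prior odds of $G$. After an action, a positive signal divides the odds by $\theta$ and a negative signal divides them by $r$. We use the conventions $\infty-t=\infty$ and $0^0=1$.

## 3. Benchmark: No Information Provision

Given weights $u,v\ge0$ on $G$ and $L$, the *regret* of a receiver's strategy is
$$u\,\mathbb E_G[\text{discounted number of R's}]+cv\,\mathbb E_L[\text{discounted number of A's}].$$
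With weights $(x,1)$, his payoff is $qD-(1-q)\cdot\text{regret}$.

Let $B_n(u,v)$ be the least regret over $n$ periods without messages. Then $B_0=0$ and
$$B_n(u,v)=\min\big\{u+\delta B_{n-1}(u,v),\ F_n(u,v)+\delta B_{n-1}(au,bv)\big\},\tag{1}$$
where
$$F_n(u,v)=cv+\delta B_{n-1}\big((1-a)u,(1-b)v\big).$$
We omit the second argument when it is 1. The benchmark payoff is $\pi(q)=qD-(1-q)B_T(x)$.

A *stopping strategy* never acts after it has refrained.

**Proposition 1 (No Information Provision).** *Let $1\le n\le T$.*

*a) $B_n$ is concave, nondecreasing, Lipschitz and homogeneous of degree one, and*
$$\min\{u,cv\}\le B_n(u,v)\le\min\{u,cv\}+\delta B_{n-1}(u,v).$$

*b) Some stopping strategy is optimal. Acting is optimal at odds $y\ge c$, and is the only optimal choice at odds $y>c$.*

*c) $B_n(y)\le cD_n$, with equality if and only if $n<\infty$ and $y\ge cr^{n-1}$. Where it is below $cD_n$, $B_n(y)$ is strictly increasing.*

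Two thresholds will be used:
$$x^i=\max\{y:B_T(y)=Dy\},\qquad x^*=\max\{y:B_T(y)\ge y\}\ \ge c.$$
By concavity, both sets are intervals starting at 0. Let $q^i$ and $p^*$ be the corresponding probabilities. When $q\le q^i$, an uninformed receiver is willing never to act, and the sender's cost is zero in every scenario.

## 4. Unconditional Information Provision

**Messaging strategy.** The following definitions serve all three scenarios. The receiver is *caught* at his first action in the action-based scenario, at his first negative signal in the signal-based scenario, and never in the unconditional scenario.

A *schedule* is a nonincreasing sequence $\mathbf x=(x_t)_{t=1}^T$ of nonnegative numbers. It is *feasible* if $x_1\le x$. A feasible schedule defines a *clear-message strategy*. In state $G$ the sender draws a date $\tau$ with $\mathbb P(\tau>t)=x_t/x$. She sends $g$ from period $\tau$ on, unless the receiver was caught before $\tau$. In all other cases she sends $\ell$.

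The receiver *complies* if he acts exactly when he hears $g$. Until then his odds in period $t$ are $x_t$. Put
$$S_t=\sum_{s\ge t}\delta^{s-t}x_s,\qquad S=S(\mathbf x)=S_1 .$$
Compliance has regret $S$ and costs the sender $qD-(1-q)S$.

After hearing $g$, the receiver does best by always acting. What remains to be chosen is a *plan*: a strategy of the benchmark problem, followed until $g$ arrives. If $\kappa$ is the period in which the plan $\sigma$ is caught, its regret is
$$\mathcal R(\sigma,\mathbf x)=\sum_{t=1}^T\delta^{t-1}\Big(\mathbb E^\sigma_G\big[x_{\min\{t,\kappa\}}\mathbf 1\{\text{R at }t\}\big]+c\,\mathbb P^\sigma_L(\text{A at }t)\Big).\tag{2}$$
A schedule is *dissuasive* if $S\le\mathcal R(\sigma,\mathbf x)$ for every plan $\sigma$.

**Lemma 1.** *In each scenario, the sender's least cost over all her strategies is $qD-(1-q)\max S(\mathbf x)$, where the maximum is over feasible dissuasive schedules.*

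By (2), every dissuasive schedule satisfies
$$x_1\le S\le B_T(x_1),\qquad\text{and hence}\qquad x_1\le x^*.\tag{3}$$
Being caught earlier can only raise (2). Therefore $\pi\le N^{\rm A}\le N^{\rm S}\le N^{\rm U}$.

**Proposition 2 (Unconditional Information Provision).** *For every horizon, the constant schedule $x_t=\min\{x,x^i\}$ is optimal, and*
$$N^{\rm U}(q)=D\,\frac{\max\{q-q^i,0\}}{1-q^i}.$$

A sender who observes nothing thus gains nothing from speaking after period 1, however long the game lasts.

## 5. Action-Based Information Provision

A *deadline schedule at level $y$* is either constant at $y$ or of the form $(y,\dots,y,\xi,0,0,\dots)$ with $0\le\xi<y$. In the second case the sender is silent after her initial message until a deadline, which is randomized between two consecutive dates.

**Theorem 1 (Action-Based Information Provision).** *For every horizon, the deadline schedule at level $y=\min\{x,x^*\}$ with $S=B_T(y)$ is optimal. Consequently:*

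*a) For $q\le p^*$, $N^{\rm A}(q)=\pi(q)$.*

*b) For $q>p^*$, $N^{\rm A}(q)=qD-(1-q)x^*$. This equals $\pi(q)$ if and only if $T<\infty$ and $r^{T-1}\le D$.*

For $T=2$ and $\delta=1$ this recovers Theorem 1 of DLST, and the last condition becomes $2\alpha_G-\alpha_L\le1$.

## 6. Signal-Based Information Provision

We first ask when the sender can do without observing actions.

**Theorem 2 (When Signals Suffice).** *Let $T\ge2$, and consider the condition*
$$T<\infty\quad\text{and}\quad r^{T-1}\le1+(1-\theta)(D-1).\tag{4}$$

*a) If (4) holds, then $N^{\rm S}(q)=N^{\rm A}(q)=\pi(q)$ for every $q$.*

*b) If (4) fails, then $N^{\rm S}(q)>N^{\rm A}(q)$ for every $q\ge p^*$.*

*c) If $T=\infty$, then $N^{\rm S}(q)>N^{\rm A}(q)$ for every $q>q^i$.*

For $T=2$ and $\delta=1$, condition (4) is $\alpha_G\le1/2$. For $\delta=1$ and any finite $T$, it holds when $\alpha_G<1/2$ and $\alpha_L$ is close enough to $\alpha_G$.

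**Equal costs do not imply equal strategies.** Theorem 2(a) of DLST states that the two-period action-based equilibrium carries over when $\alpha_G\le1/2$. For $q\ge p^*$ its schedule is $(2c,0)$. If only signals are observed, acting in period 1 has regret $F_2(2c)=(2-b)c<2c$, so the receiver does not comply. The schedule $(cr,c(2-r))$, produced by our proof, attains the cost they state.

**The infinite horizon.** Let
$$y_t=x_t/\theta^{t-1}.$$
These are the odds of a receiver who has acted in all earlier periods, has not been caught, and has not heard $g$.

A *spree of length $j$* is the plan that acts in the first $j$ periods and then refrains, except that it continues optimally once caught. Its regret is
$$J_j=\sum_{t=1}^j(\delta b)^{t-1}F_{T-t+1}(y_t)+(\delta a)^jS_{j+1},\qquad J_0=S.\tag{5}$$

Now let $T=\infty$ and $F=F_\infty$. This function is concave, bounded and strictly increasing, with $F(0)=c$. Hence $F(y)/y$ decreases strictly from $\infty$ to 0. For $\rho\in[0,\theta]$, let $y(\rho)$ be the unique solution of
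$$\frac{F(y)}y=\frac{1-\delta a\rho}{1-\delta\rho}.\tag{6}$$
Equation (6) says that $J_1=S$ for the schedule $x_t=y\rho^{t-1}$. Define
$$K=\max_{0\le\rho\le\theta}\frac{y(\rho)}{1-\delta\rho}.$$
From now on $\rho$ is a fixed maximizer, $x^e=y(\rho)$, and $p^e=x^e/(1+x^e)$.

Under (6) we have $y/(1-\delta\rho)=(F(y)-ay)/(1-a)$. So $x^e$ maximizes $F(y)-ay$ on $[y(\theta),y(0)]$. Let $f$ be the right derivative of $F$ at $x^e$ if $\rho=\theta$, the left derivative if $\rho=0$, and $a$ otherwise. Then $f$ is a supergradient of $F$ at $x^e$, and
$$0<f<1,\qquad f<a\Rightarrow\rho=\theta,\qquad f>a\Rightarrow\rho=0.\tag{7}$$
(When $\rho=0$, the bound $f<1$ follows from $F(x^e)=x^e$ and $F(0)>0$.)

For $x<x^e$, let $m\ge1$ be the least integer with $\theta^mx^e\le x$.

**Definition.** Let $x<x^e$. A *three-phase schedule of order $k\ge0$* has $x_t=\theta^kz\rho^{t-k-1}$ for $t>k$, and satisfies the following.

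(i) If $k\le m$, then $x_t=x$ for $t\le k$, and $0\le z\le\min\{x^e,x/\theta^k\}$.

(ii) If $k>m$, then there is $\eta\in[f,f/a]$ such that, for $t\le k$,
$$x_t=\min\{x,\theta^{t-1}z_t\},\quad\text{where } z_t\ge x^e\text{ maximizes }F(y)-\eta a^{k+1-t}y\text{ over }y\ge0 .$$
Moreover $z\in[\rho x^e/\theta,\,x^e]$, with $z=x^e$ if $\eta<1$ and $z=0$ if $\eta>1$.

The $z_t$ are nonincreasing, because the slope $\eta a^{k+1-t}$ increases with $t$. So these are feasible schedules. The phases, of which the first two may be empty, are silence, a transition in which $y_t=z_t$, and disclosure at hazard rate $1-\rho$.

**Theorem 3 (Signal-Based Information Provision, Infinite Horizon).** *Let $T=\infty$. Then $q^i<p^e$, and:*

*a) For $q\le q^i$, silence is optimal and $N^{\rm S}(q)=0$.*

*b) For $q^i<q<p^e$, there is a three-phase schedule with $\inf_{j\ge1}J_j=S$. Every such schedule is optimal, and $N^{\rm S}(q)=qD-(1-q)S$.*

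*c) For $q\ge p^e$, the schedule $x_t=x^e\rho^{t-1}$ is optimal, and $N^{\rm S}(q)=qD-(1-q)K$.*

If $\delta\le\alpha_G$, the slope of $F$ is at most $\delta(1-a)/(1-\delta)\le a$, and one may take $\rho=\theta$. The hazard rate in part (c) is then $1-\alpha_L/\alpha_G$. At this rate, the sender's silence exactly cancels the good news that the receiver would get from acting undetected.

**Finite horizons.** Here the exact cost can be computed without enumerating the receiver's exponentially many plans.

**Proposition 3.** *Let $T<\infty$. Then $N^{\rm S}(q)=qD-(1-q)\max S$, where the maximum is over feasible schedules and numbers $w_{t,k}$ satisfying $S\le w_{1,0}$, $w_{T+1,k}=0$, and*
$$w_{t,k}\le x_t+\delta w_{t+1,k},\qquad w_{t,k}\le F_{T-t+1}(x_t,\theta^k)+\delta a\,w_{t+1,k+1}\qquad(0\le k<t\le T).$$
*This is a linear program with $O(T^2)$ variables and $O(T^4)$ constraints.*

Our last result compares the scenarios in long undiscounted games, where full disclosure costs $qT$. Let $I=b\ln\theta+(1-b)\ln r>0$ be the relative entropy of the signal in $L$ with respect to the signal in $G$.

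**Theorem 4 (Long Horizons).** *Let $\delta=1$, fix $q,a,b,c$, and let $T\to\infty$. Then:*

*a) $qT-N^{\rm U}(q)=O(1)$.*

*b) $qT-N^{\rm A}(q)\sim(1-q)\dfrac cI\ln T$.*

*c) $N^{\rm S}(q)-N^{\rm A}(q)=T^{-\chi+o(1)}$, where $\chi=\dfrac{(1-q)\,c\ln(1/\alpha_L)}{qI}$.*

The exponent has a simple reading. The sender can stay silent for about $n=c\ln T/(xI)$ periods. Her loss is governed by $\alpha_L^{\,n}$, the probability in state $L$ of acting undetected for that long.

## 7. Summary

**An overview.** The table lists the optimal schedules. In each case the cost is $qD-(1-q)S$.

| Scenario | Optimal schedule | $S$ |
|---|---|---|
| Unconditional | constant | $D\min\{x,x^i\}$ |
| Action-based | deadline | $B_T(\min\{x,x^*\})$ |
| Signal-based, (4) holds | built in the proof of Theorem 2 | $B_T(x)$ |
| Signal-based, $T=\infty$, $q^i<q<p^e$ | three-phase | solves $\inf_{j\ge1}J_j=S$ |
| Signal-based, $T=\infty$, $q\ge p^e$ | constant hazard | $K$ |

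**Policy implications: law enforcement.** Read a negative signal as a conviction. In a long undiscounted relationship, an agency that conditions its communication on convictions does almost as well as one that sees every offense. Its advantage over an agency that ignores records grows without bound.

**Future directions.** We have no explicit solution of the program in Proposition 3 for general $T$ when (4) fails. More than two states, and false convictions, also lie outside our analysis.

## Appendix: Proofs

### Proof of Proposition 1

(a) $B_n$ is a minimum of linear functions with bounded nonnegative coefficients. The first period alone contributes at least $\min\{u,cv\}$. Concavity and homogeneity make $B_{n-1}$ superadditive, so the second entry of (1) is at most $cv+\delta B_{n-1}(u,v)$. This gives the upper bound, and also the claims about $y\ge c$ and $y>c$ in (b).

(b) Let $V_n=D_ny-B_n(y)\ge0$ be the normalized optimal payoff. If refraining is optimal, then $V_n=\delta V_{n-1}$. For $n=\infty$ this gives $V_\infty=0$, so refraining forever is optimal. For $n<\infty$, an optimal $(n-1)$-period strategy followed by R earns $V_{n-1}\ge V_n$. The claim follows by induction.

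(c) Always acting has regret $cD_n$. Let $n<\infty$. If $y\ge cr^{n-1}$, the odds never fall below $c$, so always acting is optimal. Otherwise it is strictly improved by refraining after $n-1$ negative signals. For $n=\infty$ such an improvement is always available, and $B_\infty\ge B_k$ for all $k$ gives $B_\infty(y)\to cD_\infty$ as $y\to\infty$. Finally, a concave nondecreasing function is strictly increasing wherever it is below its supremum. ∎

### Proof of Lemma 1

Compliance is a best response to a feasible dissuasive schedule. These schedules form a nonempty compact set in the product topology, on which $S$ is continuous. So the maximum exists and the stated cost is attainable.

Conversely, fix any strategy of the sender and a best response $\beta$. Let $t_k$ be the period in which the receiver refrains for the $k$-th time. Put $\omega_k=\delta^{t_k-k}$, with $\omega_k=0$ if there is no such period. Then $1\ge\omega_1\ge\omega_2\ge\cdots$, so
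$$x_k=x\,\mathbb E_G[\omega_k]$$
is a feasible schedule. Its sum $S$ is $x$ times the expected discounted number of R's in $G$. Let $Z$ be the expected discounted number of A's in $L$. The regret of $\beta$ is $S+cZ$, and the sender's cost is $qD-(1-q)S+(1-q)Z$. It remains to show that the schedule is dissuasive.

Fix a plan $\sigma$, and let the receiver deviate as follows.

- When $\beta$ prescribes A, he acts and reports the signal to $\beta$ only.
- The $k$-th time $\beta$ prescribes R, he executes step $k$ of $\sigma$ and reports the outcome to $\sigma$. He continues $\beta$ as if he had refrained.
- After the step $\kappa$ at which $\sigma$ is caught, he abandons $\beta$, ignores all messages, and executes the remaining steps of $\sigma$ in consecutive periods.

Before step $\kappa$ is executed, the sender observes what she would observe under $\beta$. Given the state, we can therefore generate the deviation from a play of $\beta$ and an *independent* play of $\sigma$.

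If step $k$ is executed at all, it is executed in period $t_k$ when $k\le\kappa$, and in period $t_\kappa+k-\kappa$ when $k>\kappa$. Its discount weight is thus at most $\delta^{k-1}\omega_{\min\{k,\kappa\}}$. Using independence in state $G$, and $\omega\le1$ in state $L$, the steps of $\sigma$ contribute regret at most $\mathcal R(\sigma,\mathbf x)$. In all other periods $\beta$ acts, and these contribute at most $cZ$.

Since $\beta$ is optimal, $S+cZ\le\mathcal R(\sigma,\mathbf x)+cZ$. ∎

### Proof of Proposition 2

The stated schedule is dissuasive by the definition of $x^i$. Conversely, take a feasible dissuasive schedule, and put $\bar x=S/D\le x$. Let $\sigma$ be an optimal stopping strategy at odds $\bar x$. Then $\mathbb P_G^\sigma(\text{R at }t)$ is nondecreasing in $t$, while $x_t$ is nonincreasing. Chebyshev's sum inequality, with weights $\delta^{t-1}$, gives
$$D\bar x=S\le\mathcal R(\sigma,\mathbf x)\le B_T(\bar x).$$
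Hence $\bar x\le x^i$, and Lemma 1 gives the formula. ∎

### Proof of Theorem 1

By (3), every feasible dissuasive schedule has $S\le B_T(y)$. If $B_T(y)=Dy$, the constant schedule is dissuasive and attains this bound.

Otherwise $y\le B_T(y)<Dy$. So there are $1\le n<T$ and $\xi\in[0,y)$ with $D_ny+\delta^n\xi=B_T(y)$. Consider the corresponding deadline schedule. A plan that first acts in period $t$ is caught at once, and its regret from $t$ on is at least $B_{T-t+1}(x_t)$. It therefore suffices to show that $S_t\le B_{T-t+1}(x_t)$ for all $t$.

For $t\le n$ this follows by induction, from $S_t=y+\delta S_{t+1}$ and $B_{T-t+1}(y)\le y+\delta B_{T-t}(y)$. For $t>n+1$ it is trivial.

For $t=n+1$ we need $\xi\le B_{T-n}(\xi)$. The set $\{z:z\le B_{T-n}(z)\}$ is an interval containing $[0,c]$. If it contains $y$, we are done. If not, then $y>c$ and
$$y+\delta\xi=S_n\le B_{T-n+1}(y)\le c+\delta B_{T-n}(y)<c+\delta y,$$
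which gives $\xi<c$.

The cost formulas follow from Lemma 1 and $B_T(x^*)=x^*$. For $x>x^*$, Proposition 1(c) shows that $B_T(x)=B_T(x^*)$ if and only if $x^*=cD$. This is equivalent to $B_T(cD)=cD$, that is, to $T<\infty$ and $D\ge r^{T-1}$. ∎

### Observations on the signal-based scenario

A pure plan specifies the dates $t_1<t_2<\cdots$ at which it acts while uncaught. We may assume that it continues optimally once caught. Define
$$\gamma_t(v)=x_t+(1-a)\delta S_{t+1}-F_{T-t+1}(x_t,v).$$
Append a $j$-th date $t$ to a list of $j-1$ earlier dates. In units of $\delta^{t-1}a^{j-1}$, this replaces the regret $x_t+\delta S_{t+1}$ by $F_{T-t+1}(x_t,\theta^{j-1})+\delta aS_{t+1}$. Hence
$$S-\mathcal R(\sigma,\mathbf x)=\sum_j\delta^{t_j-1}a^{j-1}\gamma_{t_j}(\theta^{j-1}),\qquad J_{j-1}-J_j=(\delta a)^{j-1}\gamma_j(\theta^{j-1}).\tag{A.1}$$
By discounting, it suffices to check finite lists of dates.

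For a schedule $\mathbf x=(x_1,\mathbf z)$ of finite length $n$, let $W_n(\mathbf x,v)$ be the minimum of (2) over plans, with $c$ replaced by $cv$. It is concave in $\mathbf x$, nondecreasing in $v$, and jointly homogeneous. We have $W_0=0$ and
$$W_n(\mathbf x,v)=\min\big\{x_1+\delta W_{n-1}(\mathbf z,v),\ F_n(x_1,v)+\delta aW_{n-1}(\mathbf z,\theta v)\big\}.\tag{A.2}$$

Finally, let $T=\infty$ and $y>x^i$. By Proposition 1(b), acting is optimal in the benchmark at each of the odds $y/\theta^{t-1}$. Iterating (1) gives
$$B_\infty(y)=\sum_{t\ge1}(\delta b)^{t-1}F(y/\theta^{t-1}).\tag{A.3}$$

### Proof of Theorem 2

**Proof of Part (a).** Condition (4) implies
$$r^j\le1+(1-\theta)\delta D_j\qquad(0\le j\le T-1).\tag{A.4}$$
Indeed, the left side is convex in $j$, the right side is concave, and the inequality holds at both ends.

**Step 1: An inequality for the benchmark.** We claim that, for $2\le n\le T$ and $y\le cr^{n-1}$,
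$$y+\delta B_{n-1}(y,\theta)\le B_n(y,1)\le y+\delta B_{n-1}(y,1).\tag{A.5}$$
The right inequality follows from (1), and so does the left one if refraining is optimal. If acting is optimal, then
$$B_n(y,1)=c+\delta aB_{n-1}(y,\theta)+\delta(1-a)B_{n-1}(y,r),$$
and we must show that
$$y\le c+\delta(1-a)\big[B_{n-1}(y,r)-B_{n-1}(y,\theta)\big].\tag{A.6}$$

This is clear for $y\le c$. Otherwise write $y=cr^{j-1}v_0$, with $1\le j\le n-1$, $v_0=1+\lambda(r-1)$ and $\lambda\in(0,1]$.

The function $v\mapsto B_{n-1}(y,v)$ is piecewise linear. Its slope is $c$ times the expected discounted number of A's in $L$ under an optimal strategy. If $y/v>cr^{i-1}$ and $i\le n-1$, every optimal strategy acts in the first $i$ periods. So the slope is at least $cD_{j-1}$ on $(\theta,r)$, and at least $cD_j$ on $(\theta,v_0)$.

Now $(1-a)(r-\theta)=1-\theta$ and $(v_0-\theta)/(r-\theta)\ge\lambda$. By (A.4), the right side of (A.6) is therefore at least
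$$c+c(1-\theta)\delta\big[(1-\lambda)D_{j-1}+\lambda D_j\big]\ \ge\ c\big[(1-\lambda)r^{j-1}+\lambda r^j\big]=y .$$

**Step 2: The schedule.** We show by induction on $n\le T$ that, for all $y,v>0$, there is a schedule of length $n$ with
$$x_1\le y,\qquad S=B_n(y,v),\qquad W_n(\mathbf x,\theta^kv)\ge B_n(y,\theta^kv)\quad\text{for all }k\ge0.$$
By homogeneity take $v=1$. We may assume $y\le cr^{n-1}$, since lowering $y$ to that level changes none of the numbers $B_n(y,\theta^k)$. For $n=1$, take $x_1=y$.

For $n\ge2$, consider the two schedules of length $n-1$ given for $(y,1)$ and $(y,\theta)$. Both satisfy
$$W_{n-1}(\mathbf z,1)\ge S(\mathbf z),\qquad W_{n-1}(\mathbf z,\theta^k)\ge B_{n-1}(y,\theta^k)\quad(k\ge1),$$
where for the second schedule we use that $W_{n-1}$ is nondecreasing in $v$. By concavity, their convex combinations satisfy these inequalities too. By (A.5), one combination $\mathbf z$ has $y+\delta S(\mathbf z)=B_n(y,1)$.

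Put $\mathbf x=(y,\mathbf z)$, and compare (A.2) with (1) at $v=\theta^k$. The second entry of (A.2) is at least the second entry of (1). The same holds for the first entries when $k\ge1$. When $k=0$, the first entry of (A.2) is at least $y+\delta S(\mathbf z)=B_n(y,1)$. This completes the induction.

Taking $(n,y,v)=(T,x,1)$ gives a feasible dissuasive schedule with $S=B_T(x)$. Hence $N^{\rm S}=\pi$, and so $N^{\rm A}=\pi$ as well.

**Proof of Part (b).** Suppose that $N^{\rm S}(q)=N^{\rm A}(q)$ for some $q\ge p^*$. Then some dissuasive schedule has $S=B_T(x^*)=x^*$.

If $x_1=x^*$, then $S_2=0$ and $J_1=F_T(x^*)$. Acting is optimal in the benchmark at $x^*\ge c$, so $S=F_T(x^*)+\delta B_{T-1}(ax^*,b)>J_1$. This is a contradiction.

Thus $x_1<x^*$, and (3) gives $B_T(x_1)=B_T(x^*)$. By Proposition 1(c), $T<\infty$, $x_1\ge cr^{T-1}$ and $S=cD$. Therefore
$$cD\le J_1=F_T(x_1)+a(S-x_1)\le c+(1-b)c(D-1)+ac\big(D-r^{T-1}\big).$$
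Rearranging gives (4).

**Proof of Part (c).** Let $y=\min\{x,x^*\}$. We have $x^*>x^i$, since $B_\infty(x^*)=x^*<Dx^*$. So $y>x^i$.

Suppose that a feasible dissuasive schedule has $S=B_\infty(y)$. As $B_\infty$ is strictly increasing, (3) gives $x_1=y$. As $S<Dy$, some $x_t$ is below $y$. Since $F$ is strictly increasing, (5) and (A.3) give $\lim_jJ_j<B_\infty(y)=S$, a contradiction. ∎

### Proof of Theorem 3

Write $e=x^e$. By (6),
$$K=e+\delta\rho K=F(e)+\delta a\rho K.\tag{A.7}$$
For a schedule $\mathbf x$, let $J(\mathbf x)=\inf_{j\ge0}J_j\le S$. Define the shifted schedule $\mathbf x^{(j)}=(x_{j+s}/\theta^j)_{s\ge1}$ and its sum $C_j=S_{j+1}/\theta^j$. Then
$$C_{j-1}=y_j+\delta\theta C_j,\qquad J_{j+i}(\mathbf x)=\sum_{t\le j}(\delta b)^{t-1}F(y_t)+(\delta b)^jJ_i(\mathbf x^{(j)}),\tag{A.8}$$
$$\gamma_j(\theta^{j-1})/\theta^{j-1}=y_j-F(y_j)+(1-a)\delta\theta C_j.\tag{A.9}$$
Since $f<1$, the function $y-F(y)$ is increasing on $[e,\infty)$.

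**Step 1: A bound for all schedules.** We claim that every schedule satisfies
$$J-K\le\eta(S-K)\qquad\text{for all }\eta\in[f,1].\tag{A.10}$$
Let $\Delta$ be the supremum, over all schedules, of $\max\{0,\,J-K-f(S-K)\}$. It is finite, because $J\le\sup F/(1-\delta b)$. Since also $J\le S$, (A.10) holds with $\Delta$ added to its right side.

It follows that
$$a\big(J(\mathbf x^{(1)})-\rho K/\theta\big)\le f\big(C_1-\rho K/\theta\big)+a\Delta .$$
To see this when $f<a$, note that $\rho=\theta$ and take $\eta=f/a$. When $f=a$, use $J(\mathbf x^{(1)})\le C_1$. When $f>a$, use the same inequality and $\rho=0$.

By (A.7) and (A.8),
$$\begin{aligned}J(\mathbf x)-K&\le F(x_1)-F(e)+\delta\theta a\big(J(\mathbf x^{(1)})-\rho K/\theta\big)\\&\le f(x_1-e)+\delta\theta f(C_1-\rho K/\theta)+\delta b\Delta\\&=f(S-K)+\delta b\Delta .\end{aligned}$$
So $\Delta\le\delta b\Delta$, and $\Delta=0$. In particular, $J=S$ implies $S\le K$. Every dissuasive schedule therefore has $S\le K$.

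**Step 2: Parts (a) and (c).** Suppose that a schedule is geometric with ratio $\rho$ from period $t$ on. By (6),
$$\gamma_t(v)=x_tF(e)/e-vF(x_t/v)\le0\qquad\text{whenever }x_t/v\le e,\tag{A.11}$$
with strict inequality if $x_t/v<e$.

For $x_t=e\rho^{t-1}$ this applies to every term of (A.1), because $\rho\le\theta$ and $t_j\ge j$. This schedule is thus dissuasive. It has $S=K$, which proves (c).

Part (a) is immediate. Since the constant schedule $x^i$ is dissuasive, $Dx^i\le K<De$. Hence $q^i<p^e$.

For the rest of the proof let $x^i<x<e$. Given a three-phase schedule of order $k$, let $n\ge\min\{k,m\}$ be the number of periods $t\le k$ with $x_t=x$. The definition and (A.11) give three properties.

- (P1) For $t\le\min\{k,m\}$, $y_t$ is increasing and below $e$. For $m<t\le k$, $y_t\ge e$.
- (P2) For $t>n$, $y_t$ is nonincreasing.
- (P3) For $t>k$ and $v\ge\theta^{t-1}$, $\gamma_t(v)\le0$.

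**Step 3: Existence.** Use the norm $\sum_t\delta^{t-1}|x_t|$. The $J_j$ are uniformly Lipschitz, so $\Gamma=S-\inf_{j\ge1}J_j$ is continuous.

The three-phase schedules of a given order form a connected set. For $k\le m$ it is a segment. For $k>m$ it is a continuous image of the set of admissible $(\eta,z_1,\dots,z_k,z)$. That set is compact and has nonempty convex fibers over $\eta\in[f,f/a]$, so it is connected. (The fibers are nonempty by (7) and because $0<\eta a^{k+1-t}\le f$.)

Consecutive orders have a schedule in common.

- For $k<m$, order $k$ with $z=x/\theta^k$ coincides with order $k+1$ with $z=\rho x/\theta^{k+1}$.
- For $k\ge m$, take order $k$ with $z=e$, and with $\eta=f$ if $k>m$. It coincides with order $k+1$ with $\eta=f/a$, $z_{k+1}=e$ and $z=\rho e/\theta$. These values are admissible by (7).

So the set of all three-phase schedules is connected. It contains the zero schedule, where $\Gamma<0$. As $k\to\infty$, each $z_t$ tends to infinity, because $F$ is strictly increasing. The schedules then converge to the constant schedule $x$, where $\Gamma\ge Dx-B_\infty(x)>0$ by (A.3). Hence $\Gamma=0$ at some three-phase schedule.

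Fix any three-phase schedule with $\Gamma=0$.

**Step 4: The schedule is dissuasive.** We must show that pauses do not help the receiver. Take dates $t_1<\dots<t_p$. By (P3) we may delete those exceeding $k$. Put
$$y_j'=\frac{x_{t_j}}{\theta^{j-1}}\le y_j,\qquad\bar y_j=\min\{y_j,e\},\qquad\lambda_j=\frac{\min\{y'_j,e\}}{\bar y_j}\le1 .$$
While $t_j\le n$ we have $\lambda_j=1$. Once $t_j>n$, (P2) gives $y'_{j+1}\le y_j'$. By (P1), $\bar y_j$ is nondecreasing. So $\lambda_j$ is nonincreasing.

We claim that, for $t=t_j$ and $v=\theta^{j-1}$,
$$\gamma_t(v)\le\lambda_j\gamma_j(v).\tag{A.12}$$
Note that $\gamma_t(v)/v=y_j'-F(y_j')+(1-a)\delta S_{t+1}/v$, and that $S_{t+1}\le S_{j+1}$. If $t\le n$ or $y'_j\ge e$, then $\lambda_j=1$ and $y_j'-F(y_j')\le y_j-F(y_j)$. So (A.12) holds.

Otherwise $n<t\le k$, $y_t\ge e$ and $y_j'=\lambda_j\bar y_j$. For every $s\ge1$,
$$y_{t+s}/y_t\le y_{j+s}/\bar y_j .$$
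If $j+s\le k$, this holds because the left side is at most 1 by (P2), and the right side is at least 1 by (P1). If $j+s>k$, it holds because $y_{t+s}\le y_{j+s}$ by (P2), and $y_t\ge\bar y_j$.

The inequality is equivalent to $x_{t+s}\le\lambda_jx_{j+s}$. Hence $S_{t+1}\le\lambda_jS_{j+1}$. By concavity, $F(\lambda_j\bar y_j)\ge\lambda_jF(\bar y_j)$. Thus
$$\gamma_t(v)/v\le\lambda_j\big[\bar y_j-F(\bar y_j)+(1-a)\delta S_{j+1}/v\big]\le\lambda_j\gamma_j(v)/v,$$
which proves (A.12).

The numbers $\mu_j=\delta^{t_j-j}\lambda_j$ are nonincreasing. Set $\mu_{p+1}=0$. By (A.1), (A.12) and summation by parts,
$$S-\mathcal R(\sigma,\mathbf x)\le\sum_{j=1}^p\mu_j(J_{j-1}-J_j)=\sum_{j=1}^p(\mu_j-\mu_{j+1})(S-J_j)\le0 .$$

**Step 5: Locating a binding spree.** By (P3), $J_j\ge J_{j-1}$ for $j>k$. If $k=0$, then $x_1<e$, and (A.11) would give $\Gamma<0$. So $k\ge1$.

If $k>m$, then $C_k=zK/e\ge\rho K/\theta$. Backward induction with (A.7), (A.8) and (P1) gives $C_j\ge K$ for $m\le j<k$. So, for $m<j\le k$, the expression (A.9) is at least $e-F(e)+(1-a)\delta\rho K=0$. That is, $J_j\le J_{j-1}$ for these $j$.

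Since $\Gamma=0$, one of the two cases below applies.

**Step 6: Optimality.** Let $\tilde{\mathbf x}$ be any feasible dissuasive schedule, and mark its associated quantities with a tilde. We show that $\tilde S\le S$.

*Case 1: $J_j=S$ for some $1\le j\le\min\{k,m\}$.* We first show that $F$ has slope at least $a$ on $[0,y_j]$. If $\rho<\theta$, this follows from $y_j<e$ and $f\ge a$.

Let $\rho=\theta$. As $J_{j+i}\ge J_j$ for all $i$, (A.8) gives $J(\mathbf x^{(j)})=C_j$. So $C_j\le K$ by Step 1. As $J_j\le J_{j-1}$, (A.9) and (A.7) give
$$F(y_j)-y_j\le(1-a)\delta\theta K=F(e)-e.$$
The chord of $F$ from $y_j$ to $e$ thus has slope at least 1, and the assertion follows by concavity.

The constraint $\tilde S\le\tilde J_j$ can be written as
$$(1-a^j)\tilde S\le\sum_{t\le j}\delta^{t-1}\big[b^{t-1}F(\tilde x_t/\theta^{t-1})-a^j\tilde x_t\big].$$
Each bracket has slope at least $a^t-a^j\ge0$ for $\tilde x_t\in[0,x]$. For $\mathbf x$ the constraint is an equality, and $x_t=x$ for all $t\le j$. Hence $\tilde S\le S$.

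*Case 2: $k>m$ and $J_k=S$.* For $t\le k$, $y_t$ maximizes $F(y)-\eta a^{k+1-t}y$ on $[0,x/\theta^{t-1}]$. Hence
$$F(\tilde y_t)\le F(y_t)+\eta a^{k+1-t}(\tilde y_t-y_t).$$
We also have
$$J(\tilde{\mathbf x}^{(k)})\le C_k+\eta(\tilde C_k-C_k).$$
For $\eta<1$ this is (A.10), since then $C_k=K$. For $\eta\ge1$ it follows from $J(\tilde{\mathbf x}^{(k)})\le\tilde C_k$, since $C_k=0$ when $\eta>1$.

Substituting both bounds in (A.8), and using $b=a\theta$, we get
$$\tilde S\le\inf_{i\ge0}\tilde J_{k+i}\le J_k+\eta a^k(\tilde S-S)=S+\eta a^k(\tilde S-S).$$
Since $\eta a^k\le f<1$, it follows that $\tilde S\le S$. Lemma 1 now gives (b). ∎

### Proof of Proposition 3

By (A.2), the largest $w_{1,0}$ allowed by the recursive constraints is $W_T(\mathbf x,1)$. So the program describes exactly the feasible dissuasive schedules.

By Proposition 1(b), it is optimal in the benchmark to act until the odds fall to or below a threshold that depends on the remaining horizon. Over $n$ periods there are $n(n+1)/2$ possible counts of positive and negative signals before a decision. So this strategy changes at no more than $n(n+1)/2$ values of the initial odds. Hence $B_n$ and $F_n$ are minima of $O(n^2)$ linear functions, which gives the stated size. ∎

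### Proof of Theorem 4

Let $Y_s$ be the odds after $s$ actions, starting from $y$. In state $L$, $\ln Y_s$ is a random walk with bounded steps and drift $-I$. If an event $E$ is determined by a stopping time $\nu$ that is finite on $E$, then
$$y\,\mathbb P_G(E)=\mathbb E_L[Y_\nu\mathbf 1_E].\tag{A.13}$$

**Step 1: Parts (a) and (b).** Let $y\ge1/T$, and act until the odds are at most $1/T$. By (A.13), state $G$ contributes regret at most 1. By Wald's identity, the expected number of actions in $L$ is at most $\ln(ryT)/I$. Thus
$$B_n(y)\le1+\frac cI\ln(ryT)\qquad(n\le T,\ y\ge1/T).\tag{A.14}$$
Since $Tx^i=B_T(x^i)$, this shows that $Tx^i$ is bounded. Part (a) follows from Proposition 2.

Let $\nu$ be the number of actions of an optimal stopping strategy at odds $x$, and let $E=\{\nu\le T/2\}$. By (A.14), both $\mathbb P_G(E)$ and $1-\mathbb P_L(E)$ are $O(\ln T/T)$. The relative entropy of the observations in $L$ with respect to $G$ is $I\,\mathbb E_L\nu$. The data-processing inequality gives
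$$I\,\mathbb E_L\nu\ge\mathbb P_L(E)\ln\frac1{\mathbb P_G(E)}-\ln2\ge(1-o(1))\ln T .$$
Hence $B_T(x)\sim(c/I)\ln T$ for each fixed $x>0$. In particular $x\le x^*$ for large $T$, and (b) follows from Theorem 1.

For (c), put $B=B_T(x)$ and $n=\lfloor B/x\rfloor\sim c\ln T/(xI)$. For large $T$ we have $N^{\rm S}-N^{\rm A}=(1-q)(B-\max S)$. It suffices to show that $B-\max S=b^{n(1+o(1))}$.

**Step 2: An upper bound on the gap.** Take the deadline schedule at level $x$ with $S=B-n^2b^n$. For large $T$ it has $n'\in\{n-1,n\}$ entries equal to $x$, followed by some $\xi<x$. We show that it is dissuasive for large $T$.

A pure plan that does not act by period $n'$ has regret at least $n'x+\min\{\xi,F_{T-n'}(\xi)\}$. This equals $S$, because $F_{T-n'}$ is concave and nonnegative, and $F_{T-n'}(x)\to\infty$ by Step 1.

For any other pure plan, replace $\xi$ by 0, which can only lower its regret. For the new schedule, $\gamma_t(v)<0$ when $t>n'$. When $t<n'$, Proposition 1(a) gives
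$$\gamma_t(v)-\gamma_{t+1}(v)=(1-a)x-\big[F_{T-t+1}(x,v)-F_{T-t}(x,v)\big]\ge0 .$$
By (A.1), the regret of the plan is therefore at least that of a spree of some length $1\le k\le n'$. By (1) and (5), the latter is at least
$$B-b^kM_k+a^k(n'-k)x,\qquad\text{where }M_k=B_{T-k}(x/\theta^k).$$

By (A.14), $M_k\le(1+o(1))nx+O(k)$, uniformly in $k\le n'$. For large $T$ there are three cases.

- If $k\le\sqrt n$, then $\theta^kM_k\le\theta(1+o(1))nx\le(n'-k)x$.
- If $\sqrt n<k<n'$, then $\theta^kM_k=o(1)\le(n'-k)x$.
- If $k=n'$, then $b^kM_k\le n^2b^n$.

In each case the regret is at least $S$. Hence $B-\max S\le n^2b^n$.

**Step 3: A lower bound on the gap.** Take a feasible dissuasive schedule. Since $(n+2)x_{n+2}\le S\le B<(n+1)x$, we have $x-x_{n+2}\ge x/(n+2)$.

Let $\sigma$ be an optimal stopping strategy at odds $x$. It does not act at odds below $c/T$, where refraining forever has regret less than $c$. Draw an infinite sequence of signals in advance. Let $E$ be the event that the first $n+1$ signals are positive and that the odds first fall below $c/T$ at a time $\nu\le T/2$.

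Since $n=O(\ln T)$, the law of large numbers gives $\mathbb P_L(E)=(1-o(1))b^{n+1}$. By (A.13), $x\,\mathbb P_G(E)\ge c\,\mathbb P_L(E)/(rT)$.

On $E$, the plan $\sigma$ is not caught before period $n+2$, and it refrains in every period after $T/2$. Its regret against the constant schedule $x$ is $B$. Hence (2) gives
$$B-S\ \ge\ B-\mathcal R(\sigma,\mathbf x)\ \ge\ (x-x_{n+2})\,\frac T2\,\mathbb P_G(E)\ \ge\ (1-o(1))\frac{c\,b^{n+1}}{2r(n+2)} .$$
Together with Step 2, this proves (c). ∎
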